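\documentclass[11pt,reqno]{amsart}
\usepackage[a4paper,total={6in,9.1in}]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=blue,citecolor=red]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\newtheorem{rmk}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\p}{\partial}
\newcommand{\T}{\mathbb T}
\newcommand{\R}{\mathbb R}
\newcommand{\cM}{\mathcal M}
\newcommand{\cN}{\mathcal N}
\newcommand{\cL}{\mathcal L}
\newcommand{\cP}{\mathcal P}
\newcommand{\cO}{\mathcal O}
\newcommand{\cY}{\mathcal Y}
\newcommand{\cS}{\mathcal S}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\osc}{osc}

\title[Recovering nonlocal interactions in mean field games]{Recovering Nonlocal Interactions in Mean Field Games from the Total Cost}
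\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We ask whether the total cost of a second order mean field game on the torus, with kinetic Lagrangian, determines time-independent nonlocal running and terminal costs. Suppose that each cost is an external potential plus a pair interaction with a smooth symmetric kernel, all unknown. We prove that the total cost on any nonempty open set of probability densities determines the running kernel, up to terms depending on one variable. If the running cost is known at a single distribution, both costs are determined up to terms independent of the state. We assume no monotonicity, smallness, uniqueness of equilibria or known background solution, and use only the gradient of the total cost. For symmetric interactions of up to $d$ agents we determine the $d$-body part of the running cost. If the total mass may vary, symmetry can be replaced by strict monotonicity of that part. In contrast with the local case, uniqueness is false for general analytic nonlocal costs. The proofs continue the data analytically to large, possibly signed, initial densities.
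\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

Mean field games (MFGs), introduced by Lasry--Lions \cite{LL} and Huang--Malham\'e--Caines \cite{HMC}, describe Nash equilibria of a continuum of identical agents. We consider agents on the torus $\T^n=\R^n/\mathbb Z^n$, $n\ge1$, who are subject to independent Brownian noise and control their drift during a given time $T>0$. Each pays the kinetic energy of its control, a running cost $F$ and a terminal cost $G$. Equilibria are the solutions of
\begin{equation}\label{mfg}
\begin{cases}
-\p_tu-\Delta u+\frac12|\nabla u|^2=F(x,m(t))&\text{in }\T^n\times(0,T),\\
\p_tm-\Delta m-\dv(m\nabla u)=0&\text{in }\T^n\times(0,T),\\
u(x,T)=G(x,m(T)),\quad m(x,0)=m_0(x)&\text{in }\T^n.
\end{cases}
\end{equation}
Here $m(t)=m(\cdot,t)$ is the population density, $u$ is the value function and $-\nabla u$ is the optimal feedback. In this paper the costs are nonlocal: they depend on the whole density. The basic example is the pair interaction
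\begin{equation}\label{pair}
F(x,m)=V(x)+\int K(x,y)m(y)\,dy,\qquad G(x,m)=W(x)+\int L(x,y)m(y)\,dy .
\end{equation}
For such costs equilibria exist, and they are unique under the Lasry--Lions monotonicity condition \cite{LL,CDLL}. Without it there may be several.

Liu, Mou and Zhang \cite{LMZ} proposed to recover the costs from the \emph{total cost} $u(\cdot,0)$. To allow for several equilibria, we define their measurement map as a set:
\begin{equation}\label{meas}
\cM_{F,G}(m_0)=\{u(\cdot,0):(u,m)\text{ solves }\eqref{mfg}\}.
\end{equation}
The unique identifiability question is whether
\begin{equation}\label{ip}
\cM_{F_1,G_1}=\cM_{F_2,G_2}\quad\Longrightarrow\quad(F_1,G_1)=(F_2,G_2).
\end{equation}
They proved \eqref{ip} for time-independent \emph{local} costs that are analytic in the density and vanish at $m=0$. Their method is higher order linearization at $m_0=0$, so it uses populations of small mass.

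This method has been extended to several populations \cite{RSW}, to unknown Hamiltonians \cite{LZ2}, and to linearization at the uniform or another stationary density \cite{LZ1,LZ3,RSWZ,LLZ}; see the monograph \cite{LLZbook}. Ren--Soedjak--Wang--Zhai \cite{RSWZ} point out how strongly their argument depends on a known background solution. For nonlocal costs there are numerical reconstructions by Ding--Li--Osher--Yin \cite{DLOY} and Chow--Fung--Liu--Nurbekyan--Osher \cite{CFLNO}. Klibanov--Li--Liu \cite{KLL} recover a factor $b(x)$ in an otherwise known kernel from initial, terminal and lateral data. Liu--Qian--Zhang \cite{LQZ} recover running costs on the space of measures when the dynamics is prescribed, or from boundary experiments in which the terminal cost and the starting time are varied. Lambrecht--Lauri\`ere \cite{LaLa} study linear-quadratic games and find non-identifiability in general. We know of no result that separates an unknown nonlocal running cost from an unknown terminal cost by means of \eqref{meas}.

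There is an obstruction that is absent in the local theory. The linearized data consist of one function of $(x,y)$, while \eqref{pair} contains two. Indeed, different pairs $(K,L)$ can have the same linearized data at the uniform density, and different \emph{analytic} nonlocal costs can have exactly the same total cost (Section \ref{sec:non}). So the Taylor coefficients of nonlocal costs cannot be recovered one order at a time.

Our main result is that the nonlinear data nevertheless determine symmetric pair interactions. Suppose that $V,W,K,L$ in \eqref{pair} are smooth and unknown, and that $K,L$ are symmetric. Then the total cost on any nonempty open set of probability densities determines $K$ up to a term $a(x)+a(y)$. If $F$ is known at one distribution, it determines both $\nabla_xF$ and $\nabla_xG$, and hence the behavior of the agents in every equilibrium. The last hypothesis plays the role of the zero condition in \cite{LMZ}, and an example shows that it cannot simply be omitted. We also determine the highest order part of a symmetric many-body running cost. For non-symmetric interactions we obtain similar results when that part is strictly monotone and, as in \cite{LMZ}, the mass may vary. These results use only $\nabla u(\cdot,0)$, that is, the initial velocities chosen by the agents.

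The proof uses large data instead of small ones. The Cauchy data of all equilibria, including those with signed density, form a closed analytic manifold. Together with degree theory, this shows that two games which agree on a small open set share Cauchy data over \emph{every} signed density of mass one. We have no control over which equilibrium is shared. However, a virial-type identity, valid for all equilibria with large initial density, expresses the interaction energy to leading order through the Cauchy data and the action. The action is in turn a primitive of the total cost. Global continuation of analytic solution sets is an idea from bifurcation theory, due to Dancer \cite{Dancer}; see also \cite{BT}.

Section \ref{sec:pre} contains the setting and the main statements. Section \ref{sec:fwd} treats the forward problem and Section \ref{sec:non} the counterexamples. The main theorems are proved in Section \ref{sec:proof}, and non-symmetric interactions are studied in Section \ref{sec:gen}.

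\section{Preliminaries and Statement of Main Results}\label{sec:pre}

\subsection{Notations and Basic Setting}
Fix $\alpha\in(0,1)$ and put $Q=\T^n\times[0,T]$. All functions are real valued, and ``analytic'' means real analytic. We write $\la\cdot,\cdot\ra$ and $\|\cdot\|$ for the inner product and norm of $L^2(\T^n)$, and $\nabla$ for the gradient in $x$. Set
\[
Y=C^{2+\alpha}(\T^n),\qquad Z=C^{2+\alpha,1+\alpha/2}(Q),\qquad X=C^{\alpha,\alpha/2}(Q)\times Y,
\]
\[
Y_a=\{m\in Y:\la m,1\ra=a\}\quad(a\in\R),\qquad \cP=\{m\in Y_1:m>0\}.
\]
The set $\cP$ of positive probability densities is open in $Y_1$. For $\theta=(f,g)\in X$ and $\rho\in Z$ let
\[
[\theta,\rho]=\int_0^T\la f(t),\rho(t)\ra\,dt+\la g,\rho(T)\ra .
\]

\subsection{Mean Field Game}
\begin{defi}\label{def:adm}
A cost $U(x,m)$ is \emph{admissible of order $d$}, written $U\in\mathcal A_d$, if $U=\sum_{k=1}^dU^{(k)}$ with
\[
U^{(k)}(x,m)=\int K^{(k)}(x,y_2,\dots,y_k)\,m(y_2)\cdots m(y_k)\,dy_2\cdots dy_k,\qquad K^{(k)}\in C^\infty((\T^n)^k).
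\]
We put $\mathcal A=\bigcup_d\mathcal A_d$. If each $K^{(k)}$ is symmetric in all of its $k$ variables, we write $U\in\mathcal B_d$.
\end{defi}

Thus $U^{(1)}$ is an external potential and $U^{(k)}$ is a $k$-body interaction. Any of the kernels may vanish. We often write $U(m)$ for $U(\cdot,m)$. Admissible costs are polynomials in $m$, so they make sense for signed $m$, and an identity between them on $\cP$ extends to $Y_1$.

For any $m_0\in Y$, an \emph{equilibrium} is a solution $(u,m)\in Z\times Z$ of \eqref{mfg}. If $F,G\in\mathcal A$, the set $\cM_{F,G}(m_0)$ is nonempty and compact by Proposition \ref{prop:exist}.

\subsection{Inverse Problems}
Let $\nabla\cM_{F,G}(m_0)$ be the set of gradients of the elements of $\cM_{F,G}(m_0)$. Our hypothesis on the data is
\begin{equation}\label{data}
\nabla\cM_{F_1,G_1}(m_0)=\nabla\cM_{F_2,G_2}(m_0)\qquad\text{for all }m_0\in\cO,
\end{equation}
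which is weaker than equality of the total costs on $\cO$. Adding a function of $m$ alone to $F$ or $G$ does not change $(\nabla u,m)$. Hence $\nabla F$ and $\nabla G$ are the most that \eqref{data} can determine.

The first result concerns the terminal cost alone and needs no symmetry.

\begin{thm}\label{thm:G}
Let $F_j,G_j\in\mathcal A$, $j=1,2$, and let \eqref{data} hold on a nonempty open subset $\cO$ of $\cP$. If $\nabla F_1=\nabla F_2$ on $\T^n\times\cP$, then $\nabla G_1=\nabla G_2$ on $\T^n\times\cP$.
\end{thm}

In the main theorem both costs are unknown.

\begin{thm}\label{thm:main}
Let $d\ge2$ and $F_j,G_j\in\mathcal B_d$, $j=1,2$, and let \eqref{data} hold on a nonempty open subset $\cO$ of $\cP$.
\begin{enumerate}
\item[(a)] The $d$-body kernels $K^{(d)}_j(x_1,\dots,x_d)$ of $F_j$ satisfy
\[
\nabla_{x_1}\cdots\nabla_{x_d}\big(K_1^{(d)}-K_2^{(d)}\big)=0 .
\]
For $d=2$ this says that $K^{(2)}_1(x,y)-K^{(2)}_2(x,y)=a(x)+a(y)$ for some function $a$.
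\item[(b)] If $d=2$ and $\nabla F_1(\cdot,\bar m)=\nabla F_2(\cdot,\bar m)$ for one $\bar m\in\cP$, then
\[
(\nabla F_1,\nabla G_1)=(\nabla F_2,\nabla G_2)\quad\text{on }\T^n\times\cP .
\]
\end{enumerate}
\end{thm}

The density $\bar m$ need not lie in $\cO$ or be stationary. With normalized kernels we obtain exactly the implication \eqref{ip}.

\begin{cor}\label{cor}
Let $F_j,G_j$ have the form \eqref{pair}, with smooth $V_j,W_j$ and smooth symmetric $K_j,L_j$ such that $\int K_j(x,y)\,dy=\int L_j(x,y)\,dy=0$. Suppose that $\cM_{F_1,G_1}=\cM_{F_2,G_2}$ on a nonempty open subset of $\cP$. Then $K_1=K_2$. If also $V_1=V_2$, then $W_1=W_2$ and $L_1=L_2$.
\end{cor}

\begin{rmk}
The external potential is not determined in general (Proposition \ref{ex:V}). For $d\ge3$ we leave open the recovery of the terms of $F$ of order less than $d$. The argument uses analytic continuation and gives no stability estimate.
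\end{rmk}

The result for non-symmetric interactions is Theorem \ref{thm:mono}.

\section{Solvability of the forward problems}\label{sec:fwd}

For $\theta=(f,g)\in X$ and $m_0\in Y$, consider the decoupled system
\begin{equation}\label{dec}
\begin{cases}
-\p_tu-\Delta u+\frac12|\nabla u|^2=f,&u(T)=g,\\
\p_tm-\Delta m-\dv(m\nabla u)=0,&m(0)=m_0 .
\end{cases}
\end{equation}
By the Hopf--Cole transformation (see \cite{Gueant}), its unique solution is $u=u^\theta=-2\log\phi$, $m=\phi\psi$, where
\begin{equation}\label{HC}
\p_t\phi+\Delta\phi=\tfrac12f\phi,\quad\phi(T)=e^{-g/2};\qquad
\p_t\psi-\Delta\psi=-\tfrac12f\psi,\quad\psi(0)=m_0/\phi(0).
\end{equation}
By Schauder theory \cite{LSU}, each of these linear problems defines an isomorphism $Z\to X$ that depends affinely on $f$. Its inverse is therefore analytic in $f$. The maximum principle bounds $\phi$ from below. It follows that $(m_0,\theta)\mapsto(u,m)$ is analytic from $Y\times X$ to $Z\times Z$, and bounded on bounded sets.

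The equation for $m$ preserves mass and strict positivity, and $\|m(t)\|_{L^1}\le\|m_0\|_{L^1}$. For $\chi\in Z$,
\begin{equation}\label{dual}
\frac d{dt}\la\chi,m\ra=\la\p_t\chi+\Delta\chi-\nabla u\cdot\nabla\chi,\,m\ra .
\end{equation}
The derivative $(v,\rho)$ of $(u,m)$ in a direction $(\rho_0,\eta)\in Y\times X$, $\eta=(\eta_1,\eta_2)$, solves
\begin{equation}\label{lin}
\begin{cases}
-\p_tv-\Delta v+\nabla u\cdot\nabla v=\eta_1,&v(T)=\eta_2,\\
\p_t\rho-\Delta\rho-\dv(\rho\nabla u)=\dv(m\nabla v),&\rho(0)=\rho_0 .
\end{cases}
\end{equation}
Taking $\chi=u$ and $\chi=v$ in \eqref{dual} gives
\begin{equation}\label{value}
\la u(0),m_0\ra=\frac12\int_0^T\la|\nabla u|^2,m\ra\,dt+[\theta,m],\qquad\la v(0),m_0\ra=[\eta,m].
\end{equation}

Given $F,G\in\mathcal A$, define
\[
\cN(m_0,\theta)=\big(F(\cdot,m(\cdot)),\,G(\cdot,m(T))\big),\qquad m\text{ as in }\eqref{dec}.
\]
Equilibria correspond one-to-one to solutions of $\theta=\cN(m_0,\theta)$. The map $\cN$ is analytic and bounded on bounded sets with values in $C^1(Q)\times C^3(\T^n)$, which embeds compactly in $X$. If $\theta$ is a multiple of a value of $\cN$, all $x$-derivatives of $u^\theta$ belong to $Z$, because the kernels are smooth.

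We need the classical semiconcavity estimate with explicit dependence on the size of the costs.

\begin{lem}\label{lem:sc}
Suppose that all $x$-derivatives of $u=u^\theta$ belong to $Z$, and that $\nabla^2f\le\Lambda\,\mathrm{Id}$ and $\nabla^2g\le\Lambda'\,\mathrm{Id}$ with $\Lambda,\Lambda'>0$. Put $\kappa(t)=\sqrt\Lambda+(T-t+1/\Lambda')^{-1}$. Then
\[
\nabla^2u(t)\le\kappa(t)\,\mathrm{Id},\qquad|\nabla u(t)|\le\sqrt n\,\kappa(t),\qquad\osc u(t)\le n\kappa(t).
\]
\end{lem}

\begin{proof}
For a unit vector $e$ let $w=\p_e^2u$. Since $|\nabla\p_eu|^2\ge w^2$,
\[
-\p_tw-\Delta w+\nabla u\cdot\nabla w+w^2\le\Lambda\le-\kappa'+\kappa^2,\qquad w(T)\le\kappa(T).
\]
This excludes a positive maximum of $w-\kappa$. Along each circle in the direction $x_i$, the periodic function $\p_iu$ has a zero and has derivative at most $\kappa$. Hence $|\p_iu|\le\kappa$, which gives the other two bounds.
\end{proof}

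\begin{prop}\label{prop:exist}
Let $F,G\in\mathcal A$.
\begin{enumerate}
\item[(a)] As $m_0$ ranges over a bounded subset of $Y$, the solutions of $\theta=\cN(m_0,\theta)$ form a relatively compact subset of $X$.
\item[(b)] For any $p,q\in Y$ there is a connected set of solutions $(m_0,\theta)$, with $m_0$ on the segment from $p$ to $q$, which contains a point with $m_0=p$ and a point with $m_0=q$.
\end{enumerate}
\end{prop}

\begin{proof}
Let $\theta=\sigma\cN(m_0,\theta)$, with $\sigma\in[0,1]$ and $m_0$ in a bounded set. The $L^1$ bound on $m(t)$ bounds every $x$-derivative of $f$ and $g$. Lemma \ref{lem:sc} then bounds $\nabla u$, and \eqref{dual} bounds $\p_tf$. So $\theta$ is bounded in $X$, and (a) follows from the compactness of $\cN$.

The homotopy in $\sigma$ shows that $\mathrm{Id}-\cN(p,\cdot)$ has degree one on a large ball. Recall the Leray--Schauder continuation theorem \cite{LS}: if a compact homotopy on a ball has no fixed points on the boundary and has nonzero degree, its fixed point set contains a continuum joining the two ends of the parameter interval. Applying it along the segment gives (b).
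\end{proof}

Finally we need uniqueness from Cauchy data at $t=0$. Results of this kind are known for MFG systems; see \cite{BC,KA}. We give a short proof that does not involve the sign of $m$.

\begin{lem}\label{lem:uc}
Let $v,\rho\in Z$ satisfy $v(0)=\rho(0)=0$ and $\p_t\rho-\Delta\rho=\dv J$, and suppose that at every time
\[
\|\p_tv+\Delta v\|+\|J\|\le C(\|\nabla v\|+\|\rho\|).
\]
Then $v=\rho=0$.
\end{lem}

\begin{proof}
The energy estimate and Gronwall's lemma give
\begin{equation}\label{volt}
\|\rho(t)\|^2\le C\int_0^t\|\nabla v\|^2\,ds .
\end{equation}
Fix $T'<T$ and a smooth $\chi(t)$ with $\chi=1$ on $[0,T']$ and $\chi(T)=0$. Let $\varphi(t)=\tau e^{-\beta t}$ with $\beta\ge1$ and $\tau\ge e^{\beta T}$. Put $w=e^\varphi\chi v$ and $A=\Delta+\beta\varphi$. Since $w(0)=w(T)=0$,
\[
\int_0^Te^{2\varphi}\|(\p_t+\Delta)(\chi v)\|^2dt=\int_0^T\|\p_tw+Aw\|^2dt\ge\int_0^T\big(\|Aw\|^2+\beta^2\varphi\|w\|^2\big)dt .
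\]
Since $\varphi\ge1$, we also have
\[
\|\nabla w\|^2=\beta\varphi\|w\|^2-\la Aw,w\ra\le\tfrac2\beta\big(\|Aw\|^2+\beta^2\varphi\|w\|^2\big).
\]
Using \eqref{volt} and the fact that $\varphi$ decreases, we obtain
\[
\int_0^{T'}e^{2\varphi}\|\nabla v\|^2dt\le\frac{C}\beta\int_0^{T'}e^{2\varphi}\|\nabla v\|^2dt+Ce^{2\varphi(T')},
\]
with $C$ independent of $\beta$ and $\tau$. Fix $\beta\ge2C$ and let $\tau\to\infty$. Then $\nabla v=0$ on $[0,T']$. As $T'$ is arbitrary, $\nabla v=0$ on $Q$. Hence $\rho=0$, $\p_tv=0$ and $v=0$.
\end{proof}

\begin{cor}\label{cor:uc}
Let $(u_j,m_j)$ be equilibria for $F_j,G_j\in\mathcal A$, $j=1,2$, with the same $m_0\in Y_a$. If $\nabla F_1=\nabla F_2$ on $\T^n\times Y_a$ and $\nabla u_1(0)=\nabla u_2(0)$, then $m_1=m_2$ and $\nabla u_1=\nabla u_2$.
\end{cor}

\begin{proof}
The functions $c(t)=F_1(m_2(t))-F_2(m_2(t))$ and $c_0=u_1(0)-u_2(0)$ do not depend on $x$. Apply Lemma \ref{lem:uc} to $v=u_1-u_2-c_0+\int_0^tc$ and $\rho=m_1-m_2$, using $\|F_1(m_1)-F_1(m_2)\|\le C\|\rho\|$.
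\end{proof}

\section{Non-uniqueness and discussion on the admissibility conditions}\label{sec:non}

The three examples below replace a game by a second one whose value does not depend on the remaining time. This device is related to reward shaping in reinforcement learning \cite{NHR}. The examples are not used in the proofs. In this section $x_1,x_2$ denote coordinates of $x$, and $\omega=4\pi^2$.

First, the condition at $\bar m$ in Theorem \ref{thm:main}(b) cannot be omitted, even when the agents interact.

\begin{prop}\label{ex:V}
Let $n\ge2$, and let $F,G\in\mathcal B_2$ have kernels that depend only on the first coordinates of their arguments. There are smooth functions $V,W_1,W_2$ of $x_2$, with $V$ nonconstant, such that $\cM_{F,G+W_1}=\cM_{F+V,G+W_2}$.
\end{prop}

\begin{proof}
Let $z(x_2,t)$ solve $-\p_tz-z''+\frac12(z')^2=0$ with $z(T)=W_1:=\cos2\pi x_2$. Set $W_2=z(0)$ and $V=-W_2''+\frac12(W_2')^2$. Then $V=2\phi''/\phi$ for $\phi=e^{-W_2/2}$. The positive periodic function $\phi$ is nonconstant, since the heat semigroup is injective. Hence $V$ is nonconstant.

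The value functions of the two games have the forms $\tilde u(x_1,t)+z(x_2,t)$ and $\tilde u(x_1,t)+W_2(x_2)$. In both cases the equilibrium condition says that $\tilde u$ and the first marginal of $m$ solve the one-dimensional game with costs $F,G$. The total costs therefore agree.
\end{proof}

Second, the first linearization cannot separate the two kernels.

\begin{prop}\label{ex:lin}
There are two different pairs $(k,\ell)\in[0,\infty)^2$ for which the games \eqref{pair} with
\[
V=W=0,\qquad K=2k\cos2\pi(x_1-y_1),\qquad L=2\ell\cos2\pi(x_1-y_1)
\]
have the same linearized measurement map at the equilibrium $(u,m)=(0,1)$.
\end{prop}

\begin{proof}
The linearized system decouples in Fourier modes. The map $\rho_0\mapsto v(0)$ vanishes on all modes except $\cos2\pi x_1$ and $\sin2\pi x_1$. On these it is multiplication by $\beta(0)$, where
\[
\beta'=2\omega\beta+\omega\beta^2-k,\qquad\beta(T)=\ell .
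\]
The choice $(k,\ell)=(0,1)$ gives some $\beta(0)=\beta_0\in(0,1)$. The choice $(2\omega\beta_0+\omega\beta_0^2,\beta_0)$ gives $\beta\equiv\beta_0$.
\end{proof}

Third, analyticity and the zero conditions, which suffice for local costs \cite{LMZ}, do not suffice for nonlocal ones.

\begin{prop}\label{ex:an}
There are costs $F_j,G_j$, $j=1,2$, smooth in $x$, analytic on $\{\|m\|_{L^1}<2\}$ and vanishing at $m=0$ and $m=1$, with the following properties. Each is the derivative of a functional of $m$. Both games have a unique equilibrium for every $m_0\in\cP$, and $\cM_{F_1,G_1}=\cM_{F_2,G_2}$ on $\cP$. Yet $F_1=0$ and $\nabla F_2\not\equiv0$ on $\T^n\times\cP$.
\end{prop}

\begin{proof}
Let $c(x)=\cos2\pi x_1$, $F_1=0$ and $G_1(m)=\varepsilon\la c,m\ra c$, with $0<\varepsilon\le1/2$. Put
\[
u_{s,a}=-2\log\big(e^{s\Delta}e^{-ac/2}\big),\qquad s>0,\ a\in\R .
\]
The derivatives $\p_au_{s,a}$ and $-2\p_a^2u_{s,a}$ are the mean and variance of $c$ under a probability measure. So $|\p_au_{s,a}|\le1$ and $|\p_a^2u_{s,a}|\le1/2$. By the second identity in \eqref{value}, equilibria of the first game with horizon $s$ and initial density $m$ correspond to solutions of
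\[
a=\varepsilon\la\p_au_{s,a},m\ra .
\]
For $\|m\|_{L^1}<2$ the right side is a contraction in $a$. There is thus a unique solution $a(s,m)$, and it is analytic. The total cost $U(s,m)=u_{s,a(s,m)}$ is the derivative in $m$ of $\la U(s,m),m\ra-a(s,m)^2/(2\varepsilon)$. Define
\[
G_2(m)=U(T,m),\qquad F_2(m)=-\p_sU(T,m).
\]
These vanish at $m=0$ and $m=1$, where $a=0$. Differentiating the equation for $a$ gives
\[
D_mU(s,1)\rho=\gamma(s)\la c,\rho\ra c,\qquad\gamma(s)=\frac{\varepsilon e^{-2\omega s}}{1+\frac\varepsilon4(1-e^{-2\omega s})}.
\]
Since $\gamma'(T)<0$, we have $\nabla F_2\not\equiv0$ on $\T^n\times\cP$.

An equilibrium of the first game satisfies $u(t)=U(T-t,m(t))$. Differentiation at $t=0$ shows that, for $m\in\cP$,
\[
F_2(m)=-DG_2(m)\big(\Delta m+\dv(m\nabla G_2(m))\big)-\Delta G_2(m)+\tfrac12|\nabla G_2(m)|^2 .
\]
Given $m_0\in\cP$, solve the McKean--Vlasov equation $\p_tm=\Delta m+\dv(m\nabla G_2(m))$, $m(0)=m_0$. Its drift is bounded, smooth in $x$ and Lipschitz in $m$, so Picard iteration and Schauder estimates give a solution in $Z$. By the last display, $u(t)=G_2(m(t))$ and $m$ form an equilibrium of the second game. Its total cost is $U(T,m_0)$.

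It remains to check uniqueness in the second game. The maps $F_2,G_2:L^1\to L^\infty$ have size and Lipschitz constant $O(\varepsilon)$ on $\cP$. By \eqref{HC}, two solutions of \eqref{dec} with the same $m_0\in\cP$ and with $\|\theta\|_\infty,\|\theta'\|_\infty\le1$ satisfy $\sup_t\|m-m'\|_{L^1}\le C\|\theta-\theta'\|_\infty$. Uniqueness follows for small $\varepsilon$.
\end{proof}

\section{Proofs of Theorems \ref{thm:G} and \ref{thm:main}}\label{sec:proof}

\subsection{Analytic continuation of the data}
Let $\cY$ denote either $Y$ or one of the hyperplanes $Y_a$. For $F,G\in\mathcal A$ set
\[
\Gamma=\Gamma(\cY)=\{(m_0,\theta)\in\cY\times X:\theta=\cN(m_0,\theta)\},\qquad\pi(m_0,\theta)=(m_0,\nabla u^\theta(0)).
\]
We say that $(m_0,\theta)$ lies over $m_0$. The map $\pi$ takes values in $\cY\times C(\T^n;\R^n)$ and does not depend on the costs. An equilibrium may be degenerate, so $\Gamma$ need not be a graph over $\cY$. We show that it is nevertheless a manifold, and that $\pi$ embeds it.

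Fix a point of $\Gamma$. To each $(\rho_0,\eta)\in Y\times X$ we associate the solution $(v,\rho)$ of \eqref{lin}, and likewise for primed letters. The derivative of $\cN$ is $(\rho_0,\eta)\mapsto B\rho$, where
\[
B\rho=\Big(\int k(t,x,y)\rho(y,t)\,dy,\ \int\ell(x,y)\rho(y,T)\,dy\Big)
\]
and the kernels are smooth in $(x,y)$ and $C^1$ in $t$. Let $B^*$ be obtained by exchanging $x$ and $y$ in the kernels, so that $[B\rho,\rho']=[B^*\rho',\rho]$. Define
\[
\cL(\rho_0,\eta)=\eta-B\rho,\qquad\cL^*(\rho_0,\eta)=\eta-B^*\rho .
\]
The operators $\cL(0,\cdot)$ and $\cL^*(0,\cdot)$ are compact perturbations of the identity on $X$. We denote their finite-dimensional kernels by $N$ and $N^*$.

Integration by parts in \eqref{lin} gives $\la v(0),\rho_0'\ra=[\eta,\rho']+\int_Qm\nabla v\cdot\nabla v'$. Subtracting the same identity with the two solutions exchanged, we get
\begin{equation}\label{green}
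\la v(0),\rho_0'\ra-\la v'(0),\rho_0\ra=[\cL(\rho_0,\eta),\rho']-[\cL^*(\rho_0',\eta'),\rho].
\end{equation}

\begin{lem}\label{lem:lin}
\begin{enumerate}
\item[(a)] Suppose that $\cL(0,\eta)$ or $\cL^*(0,\eta)$ equals $(0,h)$, and that $\nabla v(0)=0$. Then $h$ is constant and $\eta=(0,h)$. In particular, $\eta\mapsto\nabla v(0)$ is injective on $N$ and on $N^*$.
\item[(b)] The operator $\cL:Y_0\times X\to X$ has a bounded right inverse.
\item[(c)] Let $h\in Y$. If $\la h,\rho(T)\ra=0$ whenever $\rho_0\in Y_0$ and $\cL(\rho_0,\eta)=0$, then $h$ is constant.
\end{enumerate}
\end{lem}

\begin{proof}
(a) We have $\|\eta_1(t)\|\le C\|\rho(t)\|$, and $v(0)$ is a constant $c$. Lemma \ref{lem:uc} gives $v=c$ and $\rho=0$. Hence $\eta=(0,h)$ and $h=v(T)=c$.

(b) Let $\eta'\in N^*$ and $\rho_0'=0$. By \eqref{green}, the functional $\xi\mapsto[\xi,\rho']$ annihilates the range of $\cL(0,\cdot)$. If this functional is zero, then $\rho'=0$ and $\eta'=B^*\rho'=0$. The range has codimension $\dim N$, so $\dim N^*\le\dim N$. Exchanging the roles of $\cL$ and $\cL^*$ gives equality. Thus these functionals define the range exactly, and the same holds for $\cL^*(0,\cdot)$ with $N$ in place of $N^*$.

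Using \eqref{green} again, we see that for given $\rho_0$ and $\xi$ the equation $\cL(\rho_0,\eta)=\xi$ is solvable if and only if
\begin{equation}\label{fred}
[\xi,\rho']=-\la v'(0),\rho_0\ra\qquad\text{for all }\eta'\in N^* .
\end{equation}
By (a), $\la v'(0),\cdot\ra$ is a nonzero functional on $Y_0$ for each nonzero $\eta'\in N^*$. So \eqref{fred} can be met for every $\xi$, with $\rho_0$ in a fixed finite-dimensional space $Y'\subset Y_0$. The restriction of $\cL$ to $Y'\times X$ is a surjective Fredholm operator and has a bounded right inverse.

(c) The hypothesis, applied to $N$, shows that $\cL^*(0,\eta'')=(0,h)$ has a solution. By \eqref{green}, $\la v''(0),\rho_0\ra=\la h,\rho(T)\ra=0$ whenever $\rho_0\in Y_0$ and $\cL(\rho_0,\eta)=0$. By \eqref{fred}, this applies to every $\rho_0\in Y$ orthogonal to $1$ and to all $v'(0)$ with $\eta'\in N^*$. Hence $v''(0)-v'(0)$ is constant for some $\eta'\in N^*$. Now apply (a) to $\eta''-\eta'$.
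\end{proof}

\begin{lem}\label{lem:man}
\begin{enumerate}
\item[(a)] $\Gamma$ is an analytic Banach submanifold of $\cY\times X$. Its tangent space at each point is the kernel of $\cL$ on the tangent space of $\cY\times X$.
\item[(b)] The set $\pi(\Gamma)$ is closed, and $\pi:\Gamma\to\pi(\Gamma)$ is a homeomorphism. Each point of $\pi(\Gamma)$ has an open neighborhood $\mathcal W$ in $\cY\times C(\T^n;\R^n)$ such that $\pi(\Gamma)\cap\mathcal W$ is the zero set of an analytic map on $\mathcal W$. On this set $(\pi|_\Gamma)^{-1}$ is the restriction of an analytic map on $\mathcal W$.
\end{enumerate}
\end{lem}

\begin{proof}
Part (a) follows from Lemma \ref{lem:lin}(b) and the analytic implicit function theorem \cite{BT}.

The map $\pi|_\Gamma$ is injective by Corollary \ref{cor:uc}, since $m$ determines $\theta$. It is proper by Proposition \ref{prop:exist}(a). This proves the first sentence of (b).

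Fix a point of $\Gamma$ and a complement $X'$ of the range of $\cL(0,\cdot)$. By Lemma \ref{lem:lin}(a) there is a bounded linear map $H:C(\T^n;\R^n)\to X'$ such that $\eta\mapsto H\nabla v(0)$ is injective on $N$. Then $\eta\mapsto\cL(0,\eta)+H\nabla v(0)$ is injective and of index zero, hence invertible. Near the given point, the equation
\[
\theta-\cN(m_0,\theta)+H(\nabla u^\theta(0)-b)=0
\]
therefore has a unique solution $\theta=\Xi(m_0,b)$, and $\Xi$ is analytic. Because $(\pi|_\Gamma)^{-1}$ is continuous, it equals $(m_0,\Xi(m_0,b))$ on $\pi(\Gamma)\cap\mathcal W$ if $\mathcal W$ is small. So a point $(m_0,b)\in\mathcal W$ lies in $\pi(\Gamma)$ if and only if $\Xi=\cN(m_0,\Xi)$ and $\nabla u^{\Xi}(0)=b$. These equations are analytic.
\end{proof}

Now consider two games, with manifolds $\Gamma_1$ and $\Gamma_2$.

\begin{prop}\label{prop:cont}
Let $F_j,G_j\in\mathcal A$, and let \eqref{data} hold on a nonempty open subset $\cO$ of $\cY$. There are an open set $\Sigma\subset\Gamma_1$ and an analytic map $\iota:\Sigma\to\Gamma_2$ with $\pi\circ\iota=\pi$. Moreover, for any $p\in\cO$ and $m_0\in\cY$, some connected subset of $\Sigma$ contains a point over $p$ and a point over $m_0$. In particular,
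\begin{equation}\label{common}
\nabla\cM_{F_1,G_1}(m_0)\cap\nabla\cM_{F_2,G_2}(m_0)\ne\emptyset\qquad\text{for every }m_0\in\cY .
\end{equation}
\end{prop}

\begin{proof}
Let $\Sigma$ be the interior in $\Gamma_1$ of $\{z\in\Gamma_1:\pi(z)\in\pi(\Gamma_2)\}$. By \eqref{data}, it contains every point of $\Gamma_1$ over $\cO$. The map $\iota=(\pi|_{\Gamma_2})^{-1}\circ\pi$ is analytic on $\Sigma$ by Lemma \ref{lem:man}.

We claim that $\Sigma$ is closed in $\Gamma_1$. Let $z$ belong to its closure. Then $\pi(z)\in\pi(\Gamma_2)$, and near $\pi(z)$ this set is the zero set of an analytic map. Compose that map with $\pi$ and restrict it to a small connected neighborhood of $z$ in the analytic manifold $\Gamma_1$. The composition vanishes on the intersection with $\Sigma$, which is open and nonempty. By the identity theorem it vanishes on the whole neighborhood, so $z\in\Sigma$.

Proposition \ref{prop:exist}(b) gives a connected subset of $\Gamma_1$ with points over $p$ and $m_0$. It meets the open and closed set $\Sigma$, so it lies in $\Sigma$.
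\end{proof}

\subsection{Unique determination of the terminal cost}

\begin{lem}\label{lem:G}
Let $F_j,G_j\in\mathcal A$ and $a\in\R$. Suppose that $\pi(\Omega)\subset\pi(\Gamma_2(Y_a))$ for a nonempty open set $\Omega\subset\Gamma_1(Y_a)$. If $\nabla F_1=\nabla F_2$ on $\T^n\times Y_a$, then $\nabla G_1=\nabla G_2$ on $\T^n\times Y_a$.
\end{lem}

\begin{proof}
Let $\mathcal R\subset Y_a$ be the set of terminal densities of the equilibria in $\Omega$. By Corollary \ref{cor:uc} and the terminal conditions, $\nabla G_1=\nabla G_2$ on $\T^n\times\mathcal R$. It thus suffices to show that a polynomial $\Psi(m)=\sum_{k=0}^r\int A_k\,m^{\otimes k}$ with smooth kernels which vanishes on $\mathcal R$ vanishes on $Y_a$.

We use induction on $r$, the case $r=0$ being clear. Write $D\Psi(m)\rho=\la h_m,\rho\ra$ with $h_m$ smooth. Differentiating $\Psi(m(T))=0$ along $\Omega$ gives $\la h_{m(T)},\rho(T)\ra=0$ for every tangent vector. By Lemmas \ref{lem:man}(a) and \ref{lem:lin}(c), $h_m$ is constant for each $m\in\mathcal R$. So for fixed $\zeta\in Y_0$ the polynomial $m\mapsto D\Psi(m)\zeta$, of degree at most $r-1$, vanishes on $\mathcal R$. By induction it vanishes on $Y_a$. Hence $\Psi$ is constant on $Y_a$, and the constant is zero.
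\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:G}]
Apply Lemma \ref{lem:G} with $a=1$, taking for $\Omega$ the set of points of $\Gamma_1$ over $\cO$.
\end{proof}

\subsection{Simultaneous recovery of the running and terminal costs}
In this subsection $F,G\in\mathcal B_d$ with $d\ge2$, and $\cY=Y_1$. Put
\[
\mathcal F(m)=\sum_{k=1}^d\frac1k\la F^{(k)}(m),m\ra,\qquad\mathcal G(m)=\sum_{k=1}^d\frac1k\la G^{(k)}(m),m\ra .
\]
Symmetry of the kernels gives $D\mathcal F(m)\rho=\la F(m),\rho\ra$, and likewise for $\mathcal G$. The action and the energy of an equilibrium are
\[
\cS=\int_0^T\Big(\tfrac12\la|\nabla u|^2,m\ra+\mathcal F(m)\Big)dt+\mathcal G(m(T)),\qquad
E=\mathcal F(m)+\la\Delta u-\tfrac12|\nabla u|^2,m\ra .
\]
The next lemma records two standard facts about potential games. They do not require $m\ge0$.

\begin{lem}\label{lem:ham}
The energy $E$ does not depend on $t$. The action is analytic on $\Gamma$, and its derivative along a tangent vector $(\rho_0,\eta)$ is $\la u(0),\rho_0\ra$.
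\end{lem}

\begin{proof}
By \eqref{mfg},
\[
E'=\la F(m)+\Delta u-\tfrac12|\nabla u|^2,\p_tm\ra+\la\p_tu,\Delta m+\dv(m\nabla u)\ra=0 .
\]
By \eqref{value}, $\cS=\la u(0),m_0\ra-[\theta,m]+\int_0^T\mathcal F(m)\,dt+\mathcal G(m(T))$. Its derivative is
\[
\la u(0),\rho_0\ra+\big(\la v(0),m_0\ra-[\eta,m]\big)+[\cN(m_0,\theta)-\theta,\rho].
\]
The second term vanishes by \eqref{value}, and the third vanishes on $\Gamma$.
\end{proof}

The following formula is the main step. It holds for every equilibrium, and the terminal cost enters its leading terms only through $\cS$.

\begin{prop}\label{prop:vir}
Let $p,q\in\cP$ and $\zeta=q-p$. There is a constant $C$ such that, for every $\lambda\ge1$ and every equilibrium with $m_0=p+\lambda\zeta$,
\begin{equation}\label{vir}
\Big|\frac{\lambda^d}d\la F^{(d)}(\zeta),\zeta\ra-\frac12\la|\nabla u(0)|^2,m_0\ra+\frac{d+1}{(d-1)T}\,\cS\Big|\le C\lambda^{d-1/2}.
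\end{equation}
\end{prop}

\begin{proof}
All constants below are independent of $\lambda$ and of the equilibrium. Let $f=F(m)$ and $g=G(m(T))$. Since $\|m(t)\|_{L^1}\le2\lambda$, these functions and their first two $x$-derivatives are bounded by $\Lambda=C_0\lambda^{d-1}$ for some $C_0\ge1$. Put $R=\lambda^{d-1/2}$. As $d\ge2$,
\[
\Lambda+\lambda\sqrt\Lambda=O(R).
\]
We use Lemma \ref{lem:sc} with $\Lambda'=\Lambda$. With $t_*=T-T/\sqrt\Lambda\in[0,T)$,
\begin{equation}\label{kap}
\kappa(0)+\kappa(t_*)+\int_0^T\kappa\,dt\le C\sqrt\Lambda .
\end{equation}
Write $m=(1-\lambda)\mu^p+\lambda\mu^q$, where $\mu^p,\mu^q$ solve the Fokker--Planck equation with the same drift $-\nabla u$ and with initial values $p,q$. They are positive probability densities. Let $\mu$ denote either of them.

\smallskip
\emph{Step 1: the viscous term.}
We have
\[
\frac d{dt}\int\mu\log\mu=-\int\frac{|\nabla\mu|^2}\mu+\la\Delta u,\mu\ra\le\la\Delta u,\mu\ra\le n\kappa .
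\]
The entropy is nonnegative at time $T$ and fixed at time $0$. Hence $-C\le\int_0^T\la\Delta u,\mu\ra\,dt\le C\sqrt\Lambda$, and
\begin{equation}\label{visc}
\int_0^T\la\Delta u,m\ra\,dt=O(R).
\end{equation}

\emph{Step 2: the terminal term.}
We show that both parts of $m$ end where $g$ is nearly minimal. By \eqref{dual},
\[
\la g,\mu(T)\ra=\la u(t_*),\mu(t_*)\ra-\int_{t_*}^T\la f+\tfrac12|\nabla u|^2,\mu\ra\,dt\le\max u(t_*)+T\sqrt\Lambda .
\]
Also $-\p_tu\le n\kappa+\Lambda$ pointwise, so $\min u(t_*)\le\min g+C\sqrt\Lambda$. Finally $\osc u(t_*)\le C\sqrt\Lambda$ by \eqref{kap}. Together these give
\[
0\le\la g,\mu(T)\ra-\min g\le C\sqrt\Lambda .
\]
The coefficients $1-\lambda$ and $\lambda$ sum to one. Therefore
\begin{equation}\label{term}
\la G(m(T)),m(T)\ra=\min g+O(\lambda\sqrt\Lambda)=O(R).
\end{equation}

\emph{Step 3: the initial terms.}
The maximum principle gives $|u|\le(T+1)\Lambda$. By \eqref{kap}, $|\nabla u(0)|+\osc u(0)\le C\sqrt\Lambda$. Since $\zeta$ has mean zero,
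\begin{equation}\label{init}
\la u(0),m_0\ra=O(R),\qquad\la\Delta u(0),m_0\ra=-\int\nabla u(0)\cdot\nabla m_0=O(R).
\end{equation}

\emph{Step 4: conclusion.}
Set $I=\frac12\int_0^T\la|\nabla u|^2,m\ra\,dt$ and $P=\int_0^T\mathcal F(m)\,dt$. The terms of order $d$ cancel in $\la F(m),m\ra-d\,\mathcal F(m)$, so this quantity is $O(\lambda^{d-1})$. The same holds for $G$, and \eqref{term} gives $\mathcal G(m(T))=O(R)$. The first identity in \eqref{value}, with \eqref{term} and \eqref{init}, now yields the virial relation
\[
I+d\,P=O(R).
\]
Consequently $\cS=I+P+O(R)=-(d-1)P+O(R)$. Integrating the constant $E$ over $[0,T]$ and using \eqref{visc}, we get
\[
TE=P-I+O(R)=(d+1)P+O(R)=-\frac{d+1}{d-1}\,\cS+O(R).
\]
Evaluating $E$ at $t=0$ and using \eqref{init}, we get
\[
E=\frac{\lambda^d}d\la F^{(d)}(\zeta),\zeta\ra-\frac12\la|\nabla u(0)|^2,m_0\ra+O(R).
\]
Comparing the two expressions proves \eqref{vir}.
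\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
(a) Take $\Sigma$ and $\iota$ from Proposition \ref{prop:cont}, and let $\cS_j$ be the action of game $j$. The equilibria $z$ and $\iota(z)$ have the same initial density, and their total costs differ by a constant. Tangent vectors to $Y_1$ have mean zero. So Lemma \ref{lem:ham} shows that $\cS_1-\cS_2\circ\iota$ is locally constant on $\Sigma$.

Fix $p\in\cO$ and $q\in\cP$, and let $\zeta=q-p$. For each $\lambda\ge1$, some connected subset of $\Sigma$ contains a point $z_\lambda$ over $p+\lambda\zeta$ and a point over $p$. For both games the equilibria over $p$ form a compact set. Hence
\[
|\cS_1(z_\lambda)-\cS_2(\iota(z_\lambda))|\le C
\]
with $C$ independent of $\lambda$. Apply \eqref{vir} to $z_\lambda$ and to $\iota(z_\lambda)$, and subtract. The terms containing $\nabla u(0)$ cancel. Dividing by $\lambda^d$ and letting $\lambda\to\infty$ gives
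\[
\int\big(K_1^{(d)}-K_2^{(d)}\big)\,\zeta^{\otimes d}=0 .
\]
The functions $q-p$ fill a neighborhood of zero in $Y_0$. By homogeneity and polarization,
\[
\int\big(K_1^{(d)}-K_2^{(d)}\big)\,\zeta_1\otimes\dots\otimes\zeta_d=0\qquad\text{for all }\zeta_1,\dots,\zeta_d\in Y_0 .
\]
Taking each $\zeta_i$ to be a partial derivative of an arbitrary smooth function proves (a).

(b) By (a), $\nabla(F_1-F_2)(\cdot,m)$ does not depend on $m\in Y_1$. It vanishes at $\bar m$, hence everywhere on $Y_1$. Theorem \ref{thm:G} then gives $\nabla G_1=\nabla G_2$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
By Theorem \ref{thm:main}(a), $K_1-K_2=a(x)+a(y)$. Integration in $y$ gives $a=-\int a$, so $a=0$. If $V_1=V_2$, then $F_1=F_2$, and Theorem \ref{thm:G} gives $\nabla G_1=\nabla G_2$ on $\T^n\times Y_1$. Hence $\nabla_x\nabla_y(L_1-L_2)=0$, so $L_1=L_2$ as before, and $W_1-W_2$ is a constant $c$. Then $\cM_{F_1,G_1}(m_0)=\cM_{F_2,G_2}(m_0)+c$. For $m_0$ in the given open set the two sets of total costs are equal, nonempty and bounded, which forces $c=0$.
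\end{proof}

\section{Inverse Problems for MFGs with Non-symmetric Interactions}\label{sec:gen}

Without symmetry there is in general no action and no conserved energy, but Proposition \ref{prop:cont} still applies. If the mass is allowed to vary, it continues the data to large \emph{positive} densities, where monotonicity can be used. We call a cost $\Phi$ \emph{strictly monotone} if
\[
e_\Phi(\mu,\mu'):=\int\big(\Phi(x,\mu)-\Phi(x,\mu')\big)\,d(\mu-\mu')(x)>0
\]
for all distinct Borel probability measures $\mu,\mu'$ on $\T^n$. An example is the pair interaction whose kernel is a periodized Gaussian in $x-y$ plus any smooth antisymmetric kernel.

\begin{thm}\label{thm:mono}
Let $d\ge2$, $F_j\in\mathcal A_d$ and $G_j\in\mathcal A$, $j=1,2$. Assume that $F_1^{(d)}$ and $F_2^{(d)}$ are strictly monotone, and that \eqref{data} holds on a nonempty open subset $\cO$ of $Y$. Then
\[
\nabla F_1^{(d)}=\nabla F_2^{(d)}\quad\text{on }\T^n\times Y .
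\]
If moreover $d=2$ and $\nabla F_1(\cdot,0)=\nabla F_2(\cdot,0)$, then $(\nabla F_1,\nabla G_1)=(\nabla F_2,\nabla G_2)$ on $\T^n\times Y$.
\end{thm}

One may take for $\cO$ the positive densities of small norm, which are the data used in \cite{LMZ}. The terminal costs may have any finite order and need not be monotone.

\subsection{The limit of large mass}
Put $\Phi_j=F_j^{(d)}$. For $\lambda\ge1$ let $\nu=\lambda^{-(d-1)/2}$. Given an equilibrium $(u,m)$ of game $j$ with $m_0\in\lambda\cP$, define the \emph{rescaled equilibrium}
\[
w(x,s)=\nu\,u(x,\nu s),\qquad\mu(x,s)=\lambda^{-1}m(x,\nu s).
\]
Then $\mu(s)\in\cP$ and
\begin{equation}\label{resc}
-\p_sw-\nu\Delta w+\tfrac12|\nabla w|^2=f:=\Phi_j(\mu)+r,\qquad\p_s\mu-\nu\Delta\mu-\dv(\mu\nabla w)=0,
\end{equation}
where $r$ collects the lower order terms of $F_j$. By Lemma \ref{lem:sc},
\begin{equation}\label{unif}
\|r(s)\|_{C^2}\le C/\lambda,\qquad\nabla^2w(s)\le C\,\mathrm{Id},\qquad|\nabla w(s)|\le C\qquad\text{for }0\le s\le\frac T{2\nu}.
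\end{equation}
Here $C$ is independent of $\lambda$, of $m_0$ and of the equilibrium. Two solutions of \eqref{resc} with the same $\nu$ and with right-hand sides $f,f'$ satisfy the Lasry--Lions identity \cite{LL}
\begin{equation}\label{LLid}
\frac d{ds}\la w-w',\mu-\mu'\ra=-\la f-f',\mu-\mu'\ra-\tfrac12\la|\nabla w-\nabla w'|^2,\mu+\mu'\ra .
\end{equation}

The next lemma compares equilibria at different times. Its proof is the usual argument for long time averages, as in \cite{Car}.

\begin{lem}\label{lem:mono}
There is a function $\delta(\lambda)$, tending to $0$ as $\lambda\to\infty$, with the following property for large $\lambda$. If $(w,\mu)$ and $(w',\mu')$ are rescaled equilibria of the same game with the same $\lambda$, and $h\in[0,1]$, then
\[
\la w(h)-w'(0),\,\mu(h)-\mu'(0)\ra\ge-\delta(\lambda).
\]
\end{lem}

\begin{proof}
Let $\mathbf d$ be the $1$-Wasserstein distance. The space of probability measures is compact and $\Phi_j$ is strictly monotone. Hence
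\[
\sigma(\varepsilon):=\sup\{\mathbf d(\mu,\mu'):e_{\Phi_j}(\mu,\mu')\le\varepsilon\}\longrightarrow0\qquad\text{as }\varepsilon\to0 .
\]
Fix $S\ge1$, and let $\lambda\ge S$ be so large that $S+1\le T/(2\nu)$. On $[0,S]$ put
\[
D(s)=\la w(h+s)-w'(s),\,\mu(h+s)-\mu'(s)\ra,\qquad e(s)=e_{\Phi_j}(\mu(h+s),\mu'(s)).
\]
By \eqref{unif} and \eqref{LLid},
\[
|D(s)|\le C\,\mathbf d(\mu(h+s),\mu'(s))\le C,\qquad D'(s)\le-e(s)+C/\lambda .
\]
So $\int_0^Se\,ds\le C$, and $e(s_*)\le C/S$ for some $s_*\in[0,S]$. Since $e\ge0$,
\[
D(0)\ge D(s_*)-CS/\lambda\ge-C\sigma(C/S)-CS/\lambda .
\]
This bound is uniform in $h$ and in the equilibria. Let $\lambda\to\infty$ and then $S\to\infty$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:mono}}
Fix $\mu_0\in\cP$ and put $b=\nabla(\Phi_1-\Phi_2)(\cdot,\mu_0)$. Let $\lambda$ be large. By \eqref{common} with $\cY=Y$, the two games have rescaled equilibria $(w_j,\mu_j)$ with $\mu_j(0)=\mu_0$ and $\nabla w_1(0)=\nabla w_2(0)$. For $h\in(0,1]$ we estimate
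\[
J(h)=\la w_1(h)-w_2(h),\,\mu_1(h)-\mu_2(h)\ra
\]
from both sides. Constants may now depend on $\mu_0$, but not on $\lambda$ or $h$.

\smallskip
\emph{Step 1: lower bound.}
We use a midpoint argument in the spirit of Minty \cite{Minty}. Let $\bar\mu=\frac12(\mu_1(h)+\mu_2(h))\in\cP$. By \eqref{common}, the two games have rescaled equilibria starting from $\bar\mu$ whose initial values $\bar w_1,\bar w_2$ differ by a constant. Lemma \ref{lem:mono}, applied in each game, gives
\[
\la w_j(h)-\bar w_j,\,\mu_j(h)-\bar\mu\ra\ge-\delta(\lambda),\qquad j=1,2 .
\]
Now $\mu_1(h)-\bar\mu=\bar\mu-\mu_2(h)=\frac12(\mu_1(h)-\mu_2(h))$, and this function has mean zero. Adding the two inequalities gives
\begin{equation}\label{low}
J(h)\ge-4\delta(\lambda).
\end{equation}

\emph{Step 2: the trajectories.}
Let $f_j$ be the right-hand side of \eqref{resc} for $(w_j,\mu_j)$. Taking the Laplacian of the equation gives
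\[
\frac d{ds}\la\Delta w_j,\mu_j\ra=\la|\nabla^2w_j|^2-\Delta f_j,\,\mu_j\ra .
\]
By \eqref{unif}, $\la\Delta w_j(1),\mu_j(1)\ra\le C$ and $\la\Delta w_j(0),\mu_0\ra=-\int\nabla w_j(0)\cdot\nabla\mu_0\ge-C$. Hence
\begin{equation}\label{hess}
\int_0^1\la|\nabla^2w_j|^2,\mu_j\ra\,ds\le C .
\end{equation}
Extend all functions periodically to $\R^n$. Let $\xi^j$ solve
\[
d\xi^j_s=-\nabla w_j(\xi^j_s,s)\,ds+\sqrt{2\nu}\,dB_s,\qquad\xi_0^j=\xi_0,
\]
with the same Brownian motion $B$ and the same independent initial point $\xi_0$ of law $\mu_0$. Modulo $\mathbb Z^n$, the law of $\xi^j_s$ is $\mu_j(s)$. It\^o's formula gives
\[
\nabla w_j(\xi_s^j,s)=\nabla w_j(\xi_0,0)-\int_0^s\nabla f_j(\xi^j_\tau,\tau)\,d\tau+\sqrt{2\nu}\int_0^s\nabla^2w_j(\xi^j_\tau,\tau)\,dB_\tau .
\]
Put $\varepsilon=\sqrt\nu+1/\lambda$. In what follows $s\le1$, and random errors are measured in mean square norm. The stochastic integral term is $O(\varepsilon)$ by \eqref{hess}. Also $\xi^j_s-\xi_0=O(s+\varepsilon)$, so $\mathbf d(\mu_j(s),\mu_0)=O(s+\varepsilon)$. Since the kernels are smooth,
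\[
\nabla f_j(\xi^j_s,s)=\nabla\Phi_j(\xi_0,\mu_0)+O(s+\varepsilon).
\]
Integrating twice and using $\nabla w_1(0)=\nabla w_2(0)$, we find
\begin{equation}\label{traj}
\xi^1_s-\xi^2_s=\tfrac12s^2\,b(\xi_0)+O(s^3+\varepsilon).
\end{equation}

\emph{Step 3: upper bound.}
Let $\chi_s=\Phi_1(\mu_1(s))-\Phi_2(\mu_2(s))$. It is bounded in $C^2$, and $\|\nabla\chi_s-b\|_\infty=O(s+\varepsilon)$. By \eqref{traj} and the Cauchy--Schwarz inequality,
\[
\la\chi_s,\mu_1(s)-\mu_2(s)\ra=\mathbb E\big[\chi_s(\xi^1_s)-\chi_s(\xi_s^2)\big]=\tfrac12s^2\la|b|^2,\mu_0\ra+O(s^3+\varepsilon).
\]
As $J(0)=0$, the identity \eqref{LLid} yields
\[
J(h)\le-\tfrac16h^3\la|b|^2,\mu_0\ra+C(h^4+\varepsilon).
\]
Combine this with \eqref{low} and let $\lambda\to\infty$. We get $\la|b|^2,\mu_0\ra\le Ch$ for every $h\in(0,1]$, so $b=0$. Thus $\nabla\Phi_1=\nabla\Phi_2$ on $\T^n\times\cP$. Both sides are homogeneous polynomials in $m$, so they agree on $\T^n\times Y$.

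\smallskip
\emph{Step 4: the terminal cost.}
If $d=2$ and $\nabla F_1(\cdot,0)=\nabla F_2(\cdot,0)$, we now have $\nabla F_1=\nabla F_2$ on $\T^n\times Y$. Let $\Sigma\subset\Gamma_1(Y)$ be given by Proposition \ref{prop:cont}. For every $a\in\R$, its part over $Y_a$ is a nonempty open subset of $\Gamma_1(Y_a)$. Lemma \ref{lem:G} gives $\nabla G_1=\nabla G_2$ on $\T^n\times Y_a$, and $a$ is arbitrary. \qed

\end{document}
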